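# Near-Optimal Acyclic Approximation of Interactions in Logistic Regression Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Qian, Liu and Cui showed that an acyclic graph of pairwise interactions in a logistic regression model can be read off a maximum-weight spanning tree of pairwise influences. This paper asks what that tree finds when the outcome follows no acyclic model. The covariates are uniform and binary, and the conditional law of the outcome is arbitrary.

It is shown that if some acyclic model is within $\eta$ of the truth in total variation, then the maximum-weight spanning tree carries a model within $O(\eta\log(1/\eta))$. The constant does not depend on the number $d$ of covariates, the coefficients, or the monotone link. The worst-case order is exactly $\eta\min\{d,\log(1/\eta)\}$. Estimating the influences from $O(d\log d\cdot\epsilon^{-2}\log(1/\epsilon))$ samples adds only $\epsilon$ to the error, and this sample size is optimal up to the factor $\log(1/\epsilon)$.

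## I. Introduction

Let $x_1,\dots,x_d$ be independent covariates, each uniform on $\{+1,-1\}$. Let $y\in\{+1,-1\}$ be an outcome with an arbitrary regression function $h(x):=\mathbb E[y\mid x]$. For a pair $e=\{p,q\}$ put $z_e:=x_px_q$. Given a nondecreasing *link* $\phi:\mathbb R\to[-1,1]$ and a spanning tree $T$ on $\{1,\dots,d\}$, let $\mathcal M(T)$ be the set of functions
$$f(x)=\phi\Big(\sum_{e\in T}\beta_ez_e\Big),\qquad \beta_e\in\mathbb R .\tag{1}$$
Logistic regression is the case $\phi(t)=\tanh(t/2)$. Zero coefficients give forests, and an intercept can be absorbed into $\phi$. Define
$$\operatorname{err}(T):=\inf_{f\in\mathcal M(T)}\mathbb E|h-f|,\qquad \operatorname{opt}:=\min_T\operatorname{err}(T).$$
Here $\mathbb E|h-f|$ is twice the total variation distance between the two laws of $(x,y)$.

Xu, Qian, Liu and Cui [1] studied the case where $h$ is itself an acyclic logistic model. They gave each pair a weight, called its *influence*, which in their model equals
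$$w_e:=\big|\mathbb E[yz_e]\big|.\tag{2}$$
We take (2) as the definition for every $h$. They proved that a thresholded maximum-weight spanning tree recovers the interaction graph from $O(d\log d)$ samples, provided the nonzero coefficients have magnitudes in a known interval $[\lambda,\mu]$. Their constant grows like $\exp(6\mu)$ for fixed $\lambda$, and diverges as $\lambda\to0$.

In applications, acyclicity is at best an approximation, and the algorithm returns a tree regardless. *Is that tree nearly the best of the $d^{d-2}$ candidates?* The question has content even when $\operatorname{opt}=0$, because large coefficients can make the graph undetectable. For example,
$$\operatorname{sign}(x_1x_2+x_2x_3+x_3x_4)=\operatorname{sign}(x_1x_2+x_2x_3-x_1x_4).$$

For tree-structured *distributions*, the corresponding question was answered by Chow and Liu [2]. Finite-sample versions without conditions on the edge strengths appear in [3], [4]. A local loss is treated in [5], [6], and for it the Chow–Liu tree can fail under misspecification [6]. These works rely on the factorization of the distribution over the edges, which (1) lacks.

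One might instead try to show that models with nearly equal correlations are close. For threshold functions this is the robust form of Chow's theorem [7], in which a superpolynomial loss is unavoidable [8]. Recent robust learners for halfspaces on the cube [9], [10] avoid that loss, but they are given independent features. Here the features must be chosen among $\binom d2$ dependent ones.

We show that the spanning tree is nevertheless optimal up to one logarithm. Put
$$\ell(t):=\min\{d,\log(3+1/t)\},\qquad \ell(0):=d.$$
Every maximum-weight spanning tree $T'$ for (2) satisfies $\operatorname{err}(T')\le C\operatorname{opt}\cdot\,\ell(\operatorname{opt})$, and this order is attained for the logistic link. To our knowledge, no guarantee for this algorithm was known under misspecification, and no finite-sample guarantee was known without bounds on the coefficients.

Section II proves the upper bound and Section III its sharpness. Section IV treats finite samples, Section V adds individual effects, and Section VI concludes. The longer proofs are in the appendices.

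*Notation.* $C$ denotes an absolute constant that may change from line to line, and logarithms are natural. We write $\|g\|_1:=\mathbb E|g|$ for functions and $\|\cdot\|_2$ for the Euclidean norm of vectors. $\mathbb E_F$ averages over the coordinates in $F$. A *character* is a product of coordinates, with a sign. Up to sign, characters form a vector space over $\mathbb F_2$, to which "span" and "rank" refer. Linearly independent characters are independent uniform signs.

## II. Near-Optimal Trees from Pairwise Influences

Fix a tree $T$ and $f\in\mathcal M(T)$. Number the edges of $T$ as $1,\dots,m$, where $m=d-1$, and absorb the signs of the coefficients into the edge variables. Then $z=(z_1,\dots,z_m)$ is uniform on $\{\pm1\}^m$, and
$$f(z)=\phi(L),\qquad L=\sum_i\beta_iz_i,\qquad \beta_i\ge0 .$$
For any pair $e$, the variable $z_e$ is a signed product of the $z_i$ along the path of $T$ joining the ends of $e$. Let
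$$D_if:=\tfrac12\big(f|_{z_i=+1}-f|_{z_i=-1}\big)\in[0,1],\qquad a_i:=\mathbb E[D_if]=\mathbb E[fz_i].$$

**Proposition 1 (Single exchange).**

(a) Let $c$ be a character that does not depend on $z_i$, and let $f'$ be $f$ with $z_i$ replaced by $cz_i$. Then
$$\|f-f'\|_1=2\,\mathbb E[D_if\,\mathbb 1\{c=-1\}]=a_i-\mathbb E[fcz_i].$$

(b) Let $\beta_i\ge\beta_k$, and let $z^{ik}$ be $z$ with coordinates $i$ and $k$ transposed. Then $D_kf(z)\le (D_if)(z^{ik})$ and $\|f(z)-f(z^{ik})\|_1=a_i-a_k$.

*Proof.* For (a), we have $|f-f'|=(1-c)D_if$ and $\mathbb E[fcz_i]=\mathbb E[cD_if]$. The first claim of (b) holds because $[s\beta_i-\beta_k,s\beta_i+\beta_k]\subseteq[s\beta_k-\beta_i,s\beta_k+\beta_i]$ for $s=\pm1$. For the second, both sides equal $\frac12\mathbb E[f|_{(z_i,z_k)=(1,-1)}-f|_{(z_i,z_k)=(-1,1)}]$. ∎

The transposition identity in (b) is also used in [9]. Part (a) implies that a direct influence dominates every indirect influence whose path passes through it, as found in [1]. It also identifies the gap as the distance to the model in which the two edges are exchanged. Two edges that are hard to tell apart are therefore nearly interchangeable.

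The difficulty is to make many exchanges at once. Each one perturbs the other gaps by an amount comparable to its own cost, so iterating (a) gives a bound exponential in $d$. We shall use two general facts. The first is standard [11].

**Proposition 2 (Level-one inequality).** If $|g|\le2$, $\|g\|_1\le t$, and $\chi_1,\dots,\chi_k$ are independent characters, then $\sum_j\mathbb E[g\chi_j]^2\le Ct^2\ell(t)$. In particular, if $g\neq0$, the characters $\chi$ with $\mathbb E[g\chi]\ge\|g\|_1/2$ have rank at most $C\ell(\|g\|_1)$.

**Proposition 3 (Averaging).** If $\beta_F\ne0$, then pointwise
$$\mathbb E_F|f-\mathbb E_Ff|\le C\sum_{i\in F}\frac{\beta_i}{\|\beta_F\|_2}\,\mathbb E_F[D_if].$$
Consequently $\|f-\mathbb E_Ff\|_1\le C\|a_F\|_2$ for every $F$.

*Proof of Propositions 2 and 3.* See Appendix A-A. ∎

Now let $\hat w$ be any weights on the pairs such that, for some $0<\alpha\le1$ and $\gamma\ge0$,
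$$\max_e\big|\hat w_e-|\mathbb E[fz_e]|\big|\le\alpha,\qquad \sum_{e\in F}\big(\hat w_e-|\mathbb E[fz_e]|\big)^2\le\gamma^2\ \text{ for every forest }F.\tag{3}$$
Let $T'$ be a maximum-weight spanning tree for $\hat w$. Put $\tau:=2\alpha$ and $r:=\ell(\alpha)$.

**Proposition 4 (Matching).** The edge variables of $T'$ can be signed and numbered $u_1,\dots,u_m$ so that $u_i=z_i$ on the common edges of $T$ and $T'$, and the following hold.

1. The character $c_i:=u_iz_i$ does not depend on $z_i$.
2. The gaps $\delta_i:=a_i-\mathbb E[fu_i]$ satisfy $0\le\delta_i\le\tau$ and $\|\delta\|_2\le2\gamma$.
3. Each $u_i$ is a signed product of variables $z_j$ with $a_j\ge a_i-\tau$. Each $z_i$ is a signed product of variables $u_j$ with $a_j\ge a_i-\tau$.

*Proof.* See Appendix A-B. ∎

Our model on $T'$ will be $f(u)=\phi(\sum_i\beta_iu_i)$. Call an index $i$ *moved* if $u_i\ne z_i$. Call it *heavy* if $a_i>3\tau$, and *light* otherwise.

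For an index set $P$, let $A_P$ be the map that replaces $z_i$ by $u_i(z)$ for all $i\in P$. Call $P$ *free* if no $c_i$ with $i\in P$ depends on $z_P$. In that case $A_P$ is a bijection of the cube.

**Proposition 5 (Free exchanges).** If $P$ is free, then $\|f-f\circ A_P\|_1\le C\gamma\sqrt r+\tau$.

*Proof.* See Appendix A-C. ∎

**Proposition 6 (Light edges).** The light moved indices can be split into a free set and a set $Z$ with $\|a_Z\|_2\le C(\gamma+\tau\sqrt r)$.

*Proof.* See Appendix A-D. ∎

Heavy exchanges can interfere with one another. Call a set $K$ of moved indices a *core* if, for every heavy $i$, the character $c_i$ depends only on $z_K$ and on unmoved coordinates. Write $K^+$ for the heavy indices in $K$. The next proposition uses the geometry of trees to confine the interference to a few edges.

**Proposition 7 (Small core).** There is a core with $|K|\le Cr$.

*Proof.* See Appendix A-E. ∎

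**Proposition 8 (Core exchanges).** For every core $K$ there is a bijection $z\mapsto v$ of the cube with $v_i=u_i$ on $K^+$, $v_i=z_i$ outside $K$, and $\|f(z)-f(v)\|_1\le C|K|\tau$.

*Proof.* See Appendix A-F. ∎

**Theorem 1 (Stability).** Under (3), every maximum-weight spanning tree $T'$ for $\hat w$ carries a model $g\in\mathcal M(T')$ with
$$\|f-g\|_1\le C\Big(\alpha\,\ell(\alpha)+\gamma\sqrt{\ell(\alpha)}\Big).$$
The coefficients of $g$ are those of $f$, up to order and sign.

*Proof.* Take $K$ from Proposition 7, and let $P_1$ be the set of heavy moved indices outside $K$. Split the light moved indices into a free set $P_2$ and a set $Z$ by Proposition 6. Transfer all of $K\setminus K^+$ into $Z$, which adds at most $3\tau\sqrt{|K|}$ to $\|a_Z\|_2$. The moved indices are now partitioned into $K^+$, $P_1$, $P_2$ and $Z$. By Proposition 3, the function $\bar f:=\mathbb E_Zf$ satisfies
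$$\|f-\bar f\|_1\le C(\gamma+\tau\sqrt r).$$

No $c_i$ with $i$ heavy depends on $z_{P_1\cup P_2}$. Hence $P_1$ is free, and $A_{K^+}A_{P_1}A_{P_2}z$ agrees with $u$ outside $Z$. Also $A_{K^+}z$ agrees outside $Z$ with the vector $v$ of Proposition 8. Since $\bar f$ ignores $Z$, and $A_{P_1}$ and $A_{P_2}$ preserve the uniform measure,
$$\|\bar f(z)-\bar f(u)\|_1\le\|\bar f-\bar f\circ A_{P_2}\|_1+\|\bar f-\bar f\circ A_{P_1}\|_1+\|\bar f(z)-\bar f(v)\|_1 .$$
Every argument of $\bar f$ in this display is uniformly distributed. We may therefore replace $\bar f$ by $f$ throughout, at a total cost of $8\|f-\bar f\|_1$. Propositions 5 and 8 then give the bound for $g=f(u)$. ∎

The conclusion also holds for $\alpha>1$, since $\|f-g\|_1\le2$. We can now state the main result.

**Theorem 2 (Arbitrary outcomes).** For every $h$ and every link, each maximum-weight spanning tree $T'$ for the influences (2) satisfies
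$$\operatorname{err}(T')\le C\operatorname{opt}\cdot\,\ell(\operatorname{opt}).$$

*Proof.* Let $\eta>\operatorname{opt}$, and choose an acyclic model $f$ with $\|h-f\|_1\le\eta$. We have $\big|w_e-|\mathbb E[fz_e]|\big|\le|\mathbb E[(h-f)z_e]|$, and the edge variables of a forest are independent. By Proposition 2, (3) holds with $\alpha=\eta$ and $\gamma=C\eta\sqrt{\ell(\eta)}$. Theorem 1 gives $\operatorname{err}(T')\le\eta+C\eta\,\ell(\eta)$. Let $\eta\downarrow\operatorname{opt}$. ∎

## III. Sharpness of the Logarithmic Factor

**Theorem 3.** Let $\phi(t)=\tanh(t/2)$, and suppose that $\eta>0$ and $\ell(\eta)$ exceeds a sufficiently large absolute constant. There is an $h$ with $\operatorname{opt}\le\eta$ for which every maximum-weight spanning tree $T'$ has $\operatorname{err}(T')\ge\eta\,\ell(\eta)/C$.

*Proof.* Put $k:=\lfloor\ell(\eta)/3\rfloor$, so that $2k+2\le d$ and $\eta\le2^{-k}/k^2$. Put $b:=\eta k2^k/40\le1/k$. We use a center $o$, hubs $p_0,\dots,p_k$, and leaves $q_1,\dots,q_k$. Any other covariates are irrelevant, and pairs containing them have weight zero. Within this proof, write
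$$z_j=x_ox_{p_j},\qquad t_j=x_{p_0}x_{q_j},\qquad c_j=z_0z_j,\qquad u_j=c_jt_j=x_{p_j}x_{q_j},$$
and let $N:=\#\{j\ge1:c_j=-1\}$. Define the acyclic model
$$f=\phi\Big(\frac{\log k}2\Big(\sum_{j=1}^kz_j-kz_0\Big)+b\sum_{j=1}^kt_j\Big)=\phi\Big(-z_0N\log k+b\sum_{j=1}^kt_j\Big),$$
and set
$$h=f+\eta(1+z_0)\prod_{j=1}^k(1+u_j).$$
The added term lies in $[0,1/2]$ and is supported on $\{z_0=1\}$, where $f<1/2$. So $|h|\le1$ and $\|h-f\|_1=\eta$. The only pair correlations it changes are those of $z_0$ and the $u_j$, each by $+\eta$.

Since $\frac12\mathrm e^{-|t|}\le\phi'(t)\le2\mathrm e^{-|t|}$, the derivative of $f$ in $t_j$ satisfies
$$bk^{-N}/6\le D_{t_j}f\le6bk^{-N}.\tag{4}$$
Let $a_{\rm leaf}:=\mathbb E[ft_j]$ and $a_{\rm hub}:=\mathbb E[fz_j]$ for $j\ge1$. By Proposition 1(a) and (4),
$$a_{\rm leaf}-\mathbb E[fu_j]\le12b\,2^{-k}k^{-1}(1+1/k)^{k-1}<\eta .$$

An edge that is strictly heaviest across a cut belongs to $T'$. We apply this to three kinds of cut.

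- Across $\{q_j\}$, the edge $u_j$ has weight above $a_{\rm leaf}$. All other pairs have weight at most $a_{\rm leaf}$, by Proposition 1(a).
- Across $\{p_j,q_j\}$, the edge $z_j$ is strictly heaviest. Indeed, $\phi$ is strictly increasing, so Proposition 1 gives both strict dominance and $a_{\rm leaf}<a_{\rm hub}$.
- Across $\{p_0\}$, the weight of $z_0$ tends to $1$ as $k\to\infty$. The other weights are at most $a_{\rm hub}$, which is at most $k^{-1/2}$ by Bessel's inequality.

Thus $T'$ contains $z_0,\dots,z_k$ and $u_1,\dots,u_k$.

The events $R_0:=\{N=0\}$ and $R_j:=\{N=1,\ c_j=-1\}$ are disjoint and are determined by $z_0,\dots,z_k$. By (4),
$$\mathbb E[fu_j\mathbb 1_{R_0}]\ge\frac{b2^{-k}}6,\qquad \mathbb E[fu_j\mathbb 1_{R_j}]\le-\frac{b2^{-k}}{6k}.$$
Any $g\in\mathcal M(T')$ is monotone in each $u_j$. If it is nonincreasing in some $u_j$, the first inequality gives $\|f-g\|_1\ge b2^{-k}/6$. Otherwise the second inequality, summed over $j$, gives the same bound. Hence $\operatorname{err}(T')\ge(k/240-1)\eta$. ∎

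## IV. Near-Optimal Trees from Finitely Many Samples

The algorithm is that of [1], with empirical correlations as weights and without the thresholding step. It runs in time $O(nd^2)$ and needs neither the link nor bounds on the coefficients.

> **Algorithm 1**
>
> **Input:** i.i.d. samples $(x[t],y[t])$, $t=1,\dots,n$.
>
> 1. For each pair $e$, compute $\hat w_e=\big|\frac1n\sum_ty[t]z_e[t]\big|$.
> 2. Return a maximum-weight spanning tree $\hat T$ for $\hat w$.

**Theorem 4.** Let $\epsilon,\rho\in(0,1)$ and
$$n\ge\frac{2d\,\ell(\epsilon)}{\epsilon^2}\log\frac{d^2}\rho .$$
For every $h$, with probability at least $1-\rho$ and simultaneously for all links,
$$\operatorname{err}(\hat T)\le C\big(\operatorname{opt}\cdot\,\ell(\operatorname{opt})+\epsilon\big).$$

*Proof.* By Hoeffding's inequality and a union bound, with probability at least $1-\rho$ every pair satisfies
$$|\hat w_e-w_e|\le\frac{\epsilon}{\sqrt{d\,\ell(\epsilon)}}\le\frac{\epsilon}{\ell(\epsilon)}.$$
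Take $f$ and $\eta$ as in the proof of Theorem 2. Then (3) holds with
$$\alpha=\eta+\epsilon/\ell(\epsilon),\qquad\gamma=C\eta\sqrt{\ell(\eta)}+\epsilon/\sqrt{\ell(\epsilon)}.$$
Since $\ell(\alpha)\le\min\{\ell(\eta),2\ell(\epsilon)\}$, Theorem 1 gives the claim as $\eta\downarrow\operatorname{opt}$. ∎

Once $\hat T$ is known, fitting the coefficients is a problem with $d-1$ independent uniform features. We record two consequences.

*Strictly increasing links.* For $g,g'\in\mathcal M(\hat T)$, the set $\{(x,y):yg(x)>yg'(x)\}$ is a homogeneous halfspace in $(yz_e)_{e\in\hat T}$. These sets have VC dimension less than $d$. The minimum distance estimate [12, Ch. 6], given $C(d+\log(1/\rho))/\epsilon^2$ fresh samples, therefore returns $\hat g\in\mathcal M(\hat T)$ with
$$\|h-\hat g\|_1\le3\operatorname{err}(\hat T)+\epsilon\tag{5}$$
with probability at least $1-\rho$. We do not claim that this step runs in polynomial time.

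*Threshold rules.* If $g$ takes values $\pm1$, then $\|h-g\|_1=2\Pr(y\neq g(x))$. So Theorem 4 also applies to classification error. By [9], for uniform features and arbitrary labels, one can find in time $\operatorname{poly}(d,1/\epsilon)$ a halfspace with error $O(\nu^{1/C})+\epsilon$, where $\nu$ is the error of the best halfspace. Running that learner on $\hat T$ gives a guarantee of the same form, in polynomial time, against the best rule $\operatorname{sign}(\sum_{e\in T}\beta_ez_e-t)$ over *all* trees $T$. The output is itself such a rule.

No algorithm can improve the sample size in Theorem 4 by more than a factor of order $\log(1/\epsilon)$.

**Theorem 5.** Let the link be logistic, $d\ge C$ and $\epsilon\le1/C$. Suppose that, whenever $\operatorname{opt}=0$, a procedure uses $n$ samples and returns a tree with $\operatorname{err}\le\epsilon$ with probability at least $2/3$. Then $n\ge d\log d/(C\epsilon^2)$.

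*Proof.* By (5), $n':=n+Cd/\epsilon^2$ samples suffice to estimate $h$ within $4\epsilon$ with probability at least $1/2$.

Let $k:=\lfloor d/2\rfloor$. Greedy selection gives at least $k!/(2^k\lfloor k/2\rfloor!)\ge\exp(d\log d/C)$ permutations $\sigma$ of $\{1,\dots,k\}$, any two of which differ in at least $k/2$ places. Put
$$Q_\sigma:=k^{-1/2}\sum_{i=1}^kx_ix_{k+\sigma(i)},\qquad h_\sigma:=\tanh(65\epsilon Q_\sigma).$$
For distinct members of the family, $Q_\sigma-Q_{\sigma'}$ has second moment at least $1$ and fourth moment at most $48$. By Hölder's inequality its $L_1$ norm is at least $1/7$. Since $|\tanh t-t|\le|t|^3/3$, it follows that $\|h_\sigma-h_{\sigma'}\|_1>8\epsilon$ for small $\epsilon$. An estimate within $4\epsilon$ thus identifies $\sigma$.

Each model has Kullback–Leibler divergence at most $\mathbb Eh_\sigma^2\le(65\epsilon)^2$ from the model $h=0$. Fano's inequality gives $n'\ge d\log d/(C\epsilon^2)$, and the claim follows for large $d$. ∎

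## V. Extension to Individual Effects

Terms $\beta_px_p$ are handled by the auxiliary covariate of [1]. Draw an independent uniform sign $\tilde x_0$ and set $\tilde x_p:=\tilde x_0x_p$. Then $\tilde x$ is uniform on $\{\pm1\}^{d+1}$, and
$$\tilde x_0\tilde x_p=x_p,\qquad\tilde x_p\tilde x_q=x_px_q.$$
An individual effect thus becomes an edge to the vertex $0$, with influence $|\mathbb E[yx_p]|$. Theorems 2 and 4 apply to $(\tilde x,y)$ with $d+1$ in place of $d$. The benchmark is then the best model whose individual effects and interactions together form a forest.

## VI. Concluding Remarks

The spanning tree of influences was designed for exact recovery in an acyclic model. We have shown that it selects a nearly best acyclic approximation to any outcome, with a worst-case loss of order exactly $\min\{d,\log(1/\operatorname{opt})\}$.

Theorem 3 concerns this particular tree, and another polynomial-time rule might lose only a constant factor. We also leave open whether the factor $\log(1/\epsilon)$ in Theorem 4 is needed.

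## Appendix A. Proofs of the Propositions

Only the values of $\phi$ on the finite range of $L$ matter, both for $f(z)$ and for $f(u)$. We may therefore assume that
$$\phi(s)=\text{const}+\sum_jp_j\mathbb 1\{s>t_j\},\qquad p_j\ge0,\quad\sum_jp_j\le2,\tag{6}$$
where no $t_j$ is a value of $L$.

### A. Proof of Propositions 2 and 3

For a unit vector $\theta$, let $X:=\sum_j\theta_j\chi_j$ and $s:=\sqrt{2\log(3+1/t)}$. Hoeffding's inequality gives
$$\mathbb E[gX]\le ts+2\,\mathbb E(|X|-s)_+\le ts+4t.$$
We also have the trivial bound $\sum_j\mathbb E[g\chi_j]^2\le dt^2$. Together these prove Proposition 2.

For Proposition 3, by (6) it suffices to treat $f=\mathbb 1\{X>t\}$ with $X=\sum_{i\in F}\beta_iz_i$. Let $p:=\Pr(X>t)$ if $t\ge0$, and $p:=\Pr(X\le t)$ otherwise. Then $\mathbb E|f-\mathbb Ef|\le2p$. By the symmetry of $X$ and Khintchine's inequality,
$$\sum_{i\in F}\beta_i\mathbb E[D_if]=\mathbb E[Xf]\ge p\,\mathbb E|X|\ge p\|\beta_F\|_2/\sqrt3 .$$
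The last claim of the proposition follows by Cauchy–Schwarz, and is trivial if $\beta_F=0$. ∎

### B. Proof of Proposition 4

We need a weighted form of Brualdi's exchange bijection [13]. For $e\in T'$, let $S_e$ be the path of $T$ joining the ends of $e$. Join $i\in T$ to $e\in T'$ when $i\in S_e$ and $\hat w_e\ge\hat w_i$. We verify Hall's condition for this bipartite graph.

Fix $J\subseteq T$, with neighborhood $\Gamma$. We claim that the vectors $\mathbb 1_{S_e\cap J}$, $e\in\Gamma$, span every unit vector $\mathbb 1_{\{i\}}$ of $\mathbb F_2^J$. We use induction in decreasing order of $\hat w_i$.

The vector $\mathbb 1_{\{i\}}$ is the sum of $\mathbb 1_{S_e\cap J}$ over the path of $T'$ joining the ends of $i$. Each $e$ on this path has $\hat w_e\ge\hat w_i$, because $T'$ has maximum weight. If such an $e$ is not in $\Gamma$, then every $j\in S_e\cap J$ has $\hat w_j>\hat w_e\ge\hat w_i$. Its vector then lies in the span by induction. This proves the claim, so $|\Gamma|\ge|J|$.

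Take a perfect matching. It fixes the common edges. Let $u_i$ be the variable matched to $i$, signed so that $\mathbb E[fu_i]\ge0$, with $u_i=z_i$ on common edges.

Item 1 is immediate. In item 2, the lower bound is Proposition 1(a). The upper bounds follow from (3), because the edge matched to $i$ has weight at least $\hat w_i$.

For item 3, if $z_j$ occurs in $u_i$, then $a_j\ge\mathbb E[fu_i]\ge a_i-\tau$ by Proposition 1(a). If $u_j$ occurs in $z_i$, then the edge of $u_j$ has weight at least $\hat w_i$. Hence $a_j\ge\mathbb E[fu_j]\ge\hat w_i-\alpha\ge a_i-\tau$. ∎

### C. Proof of Proposition 5

Indices with $\beta_i=0$ may be dropped from $P$. Let
$$F:=\{i\in P:c_i=-1\},\qquad N:=\sum_{i\in F}\beta_i^2 .$$
Both are functions of the coordinates outside $P$. Let $\theta$ be the least number with $\Pr(N\le\theta)\ge\alpha$, so that $\Pr(N<\theta)<\alpha$. Put
$$\lambda_i:=\min\{N(z):i\in F(z),\ N(z)\ge\theta\},\qquad s_i:=\beta_i/\sqrt{\lambda_i},$$
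with $s_i=0$ if the set is empty.

Given the coordinates outside $P$, the map $A_P$ negates $z_F$. Applying Proposition 3 on the event $\{N\ge\theta\}$, and then Proposition 1(a), gives
$$\|f-f\circ A_P\|_1\le2\alpha+C\sum_{i\in P}s_i\,\mathbb E[D_if\,\mathbb 1\{c_i=-1\}]\le\tau+C\|s\|_2\|\delta\|_2 .$$
It remains to show that $\|s\|_2^2\le Cr$. This is an analogue of the bound on reciprocal edge strengths in cut sparsification [14].

Let $R:=\{N\le\theta\}$ and $P':=\{i\in P:\Pr(c_i=-1\mid R)\ge1/4\}$. Then $\sum_{P'}\beta_i^2\le4\mathbb E[N\mid R]\le4\theta$. Hence $\sum_{P'}s_i^2\le4$. (If $\theta=0$, then $P'$ is empty.)

For $i\in P'':=P\setminus P'$ we have $\mathbb E[c_i\mathbb 1_R]\ge\Pr(R)/2$. By Proposition 2 these characters have rank $k\le Cr$. They therefore generate a multiplicative group of order at most $2^{k+1}$.

Order $P''$ by independent exponential clocks with rates $\beta_i^2$. Fix $i\in P''$ with $s_i>0$, and let $z$ attain $\lambda_i$. With probability at least $s_i^2$, the index $i$ comes first in $F(z)\cap P''$. In that case $c_i(z)=-1$, while every earlier $c_j$ equals $+1$ at $z$. So adding $c_i$ doubles the group generated so far. There are at most $k+1$ doublings, and taking expectations gives $\sum_{P''}s_i^2\le k+1$. ∎

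### D. Proof of Proposition 6

Let $M:=8\lceil r\rceil$. If there are at most $M$ light moved indices, put them all in $Z$. Otherwise, let $B$ consist of the $M$ with the largest coefficients, let $\Lambda$ be the rest, and put $b:=\min_{i\in B}\beta_i$. Define
$$Z':=\{i\in\Lambda:c_i\text{ depends on }z_\Lambda\},\qquad Z:=B\cup Z'.$$
The set $\Lambda\setminus Z'$ is free, and $\|a_B\|_2\le3\tau\sqrt M$. It remains to bound $\|a_{Z'}\|_2$. This is zero if $b=0$, so assume $b>0$. The following lemma is proved in Appendix B-A.

**Lemma 1.** Let $\tilde\phi$ be the convolution of the function (6) with the density $b^{-1}\exp(-2|s|/b)$, and let $\tilde f:=\tilde\phi(L)$. Then $\|f-\tilde f\|_1\le C\tau$.

Define $\tilde a_i:=\mathbb E[\tilde fz_i]$ and $\tilde\delta_i:=\tilde a_i-\mathbb E[\tilde fu_i]$. Applying Proposition 2 to $f-\tilde f$, once with the family $z$ and once with $u$, gives
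$$\|a-\tilde a\|_2+\|\delta-\tilde\delta\|_2\le C\tau\sqrt r .$$

For $i\in Z'$, choose $j\in\Lambda$ on which $c_i$ depends. Flipping $z_j$ negates $c_i$ and changes $L$ by at most $2b$. Over such a distance $\tilde\phi'$ changes by a factor of at most $\mathrm e^4$, and so does $D_i\tilde f$. By Proposition 1(a),
$$\tilde a_i\le(1+\mathrm e^4)\,\mathbb E[D_i\tilde f\,\mathbb 1\{c_i=-1\}]\le\mathrm e^4\tilde\delta_i .$$
Hence $\|a_{Z'}\|_2\le C(\gamma+\tau\sqrt r)$. ∎

### E. Proof of Proposition 7

Let $J$ be the set of moved indices with $a_i>2\tau$. If $J$ is empty, take $K=\emptyset$. Otherwise let $k\in J$ have the smallest coefficient, and put $c_i'(z):=c_i(z^{ik})$ for $i\in J$. By Proposition 1,
$$2\,\mathbb E[D_kf\,\mathbb 1\{c_i'=-1\}]\le\delta_i\le\tau<a_k/2,$$
so $\mathbb E[c_i'D_kf]\ge a_k/2$. By Proposition 2, the $c_i'$ have rank $R\le C\ell(a_k)\le Cr$.

If $c_i$ does not depend on $z_k$, then $c_i'=c_i$. Otherwise $c_i'=u_iz_k$, which can happen for at most $R+1$ indices because the $u_i$ are independent. Thus $\{c_i:i\in J\}$ has rank at most $2R+1$.

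Each $c_i$ is a signed product of at most four covariates. Choosing a basis among these characters shows that the set $U$ of covariates occurring in any of them has size at most $4(2R+1)$. Let $T_U$ be the smallest subtree of $T$ containing $U$, and put $K:=J\cap T_U$.

Every edge $i\in J$ has an end in $U$, because at least one of its ends occurs in $c_i$. The vertices of $T_U$ outside $U$ have degree at least two in $T_U$. So the degrees in $T_U$ of the vertices of $U$ sum to at most $2|U|$. Hence $|K|\le2|U|\le Cr$.

Finally, let $i$ be heavy and moved. Then $c_i$ is an even product of covariates in $U$, so it depends only on edges $j\in T_U$. These have $a_j\ge a_i-\tau>2\tau$, and so the moved ones lie in $K$. Thus $K$ is a core. ∎

### F. Proof of Proposition 8

The following lemma, proved in Appendix B-B, handles edges of nearly equal influence.

**Lemma 2.** Let $z\mapsto v$ be a bijection of the cube that fixes the coordinates outside $W$. Suppose that $a_i\in[A-\kappa,A]$ and $\mathbb E[fv_i]\ge A-\kappa$ for all $i\in W$. Then $\|f(z)-f(v)\|_1\le6|W|\kappa$.

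We pass from $z$ to $u$ through such narrow windows, in the spirit of the factorization of banded matrices with banded inverses [15]. Consider characters modulo signs and modulo the $z_j$ with $j\notin K$. Any basis of this quotient, placed in the positions of $K$, defines a bijection of the cube that fixes the other coordinates.

Put $K_2:=K\setminus K^+$ and $K_s:=\{i\in K:s\tau<a_i\le(s+1)\tau\}$ for $s\ge3$. Write $K_{\ge s}$, $K_{>s}$ and $K_{<s}$ for the corresponding unions. Let $X_s$ and $Y_s$ be the spans of $z_{K_{\ge s}}$ and $u_{K_{\ge s}}$ in the quotient. We claim that for $s\ge3$,
$$\dim Y_s=\dim X_s,\qquad X_{s+1}\subseteq Y_s\subseteq X_{s-1}.\tag{7}$$

A nonempty product of variables $u_i$ with $i\in K^+$ involves only $z_K$ and unmoved coordinates. If it vanished in the quotient, it would be a signed product of unmoved variables $z_j=u_j$. This contradicts the independence of $u$, so the dimensions agree.

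The inclusion $Y_s\subseteq X_{s-1}$ follows from item 3 of Proposition 4. By the same item, each $z_i$ with $i\in K_{>s}$ is a signed product of variables $u_j$ with $a_j>s\tau$, all of them heavy. No such $j$ is both moved and outside $K$. If one were, $z_j$ would occur in exactly one factor and could not cancel. This proves (7).

For each $s\ge3$, choose two families:

- $p^s$, indexed by $K_s$ and taken from $u_{K_{\ge s}}$, extends $z_{K_{>s}}$ to a basis of $Y_s$.
- $q^s$, indexed by $K_{s-1}$ and taken from $z_{K_{\ge s-1}}$, extends a basis of $Y_s$ to a basis of $X_{s-1}$.

Each member $\chi$ of either family has $\mathbb E[f\chi]\ge(s-3)\tau$. Consider the bases
$$v^s:=\big(z_{K_{>s}},\ p^s,\ u_{K_{s-1}},\dots,u_{K_3},\ q^3\big),\qquad s\ge3.$$
For large $s$ this equals $(u_{K^+},q^3)$, which we take as $v$. At the other end, $v^3$ differs from $z$ only on $K_3\cup K_2$. Lemma 2 gives $\|f(z)-f(v^3)\|_1\le C|K|\tau$.

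Now compare $v^s$ with $v^{s+1}$. On $K_{\ge s}$, both are functions of $u_{K_{\ge s}}$ and the coordinates outside $K$. On $K_{<s}$ they coincide, and this common part is uniform and independent of those variables. The vector $(q^s,z_{K_{<s-1}})$ is also uniform and independent of them. Substituting it for the common part therefore leaves the joint law of $(v^s,v^{s+1})$ unchanged.

After the substitution, both vectors are bases that differ from $z$ only on $W_s:=K_{s+1}\cup K_s\cup K_{s-1}$. Lemma 2 applies to each, with $A=(s+2)\tau$ and $\kappa=5\tau$. Hence
$$\|f(v^s)-f(v^{s+1})\|_1\le60|W_s|\tau .$$
Summing over $s$ and using $\sum_s|W_s|\le3|K|$ completes the proof. ∎

## Appendix B. Proofs of the Lemmas

### A. Proof of Lemma 1

Since $8r\le M<d$, we have $r=\log(3+1/\alpha)$, and so $\mathrm e^{-r}\le\alpha$.

Consider one step $\mathbb 1\{L>t\}$ of (6). Smoothing changes it by $\frac12\exp(-2|L-t|/b)$ in absolute value. Let $q(t)$ be the probability that flipping a uniformly chosen coordinate of $B$ changes this step.

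Call $z$ *balanced* if each sign occurs at least $M/4$ times in $z_B$. By Hoeffding's inequality, this fails with probability at most $2\mathrm e^{-r}$.

For $1\le k\le M/8$, start from a uniform $z$ and make $k$ successive flips at independent uniform positions of $B$. The walk is stationary, so it crosses $t$ with probability at most $kq(t)$. Suppose that $z$ is balanced and $|L-t|<2kb$. With probability at least $8^{-k}$, all $k$ flips move $L$ in the initial direction of $t$. Each moves it by at least $2b$, so the walk then crosses $t$. Therefore
$$\Pr(z\text{ balanced},\ |L-t|<2kb)\le k8^kq(t).$$
It follows that
$$\mathbb E\exp(-2|L-t|/b)\le2\mathrm e^{-r}+\mathrm e^{-4r}+\sum_{k\ge1}\mathrm e^{-4(k-1)}k8^kq(t)\le C\big(\alpha+q(t)\big).$$
Finally, sum over the steps of (6), using $\sum_jp_jq(t_j)=\frac2M\sum_{i\in B}a_i\le6\tau$. ∎

### B. Proof of Lemma 2

Let $k:=|W|$. Let $a_+$ and $a_-$ be the correlations of $f$ with the coordinates of $W$ that have the largest and smallest coefficient. It suffices to prove
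$$\|f(z)-f(v)\|_1\le4k(a_+-a_-)+2\sum_{i\in W}\big(a_+-\mathbb E[fv_i]\big).\tag{8}$$
The right side is linear in $f$ and vanishes on constants, and the left side is a seminorm. By conditioning on the coordinates outside $W$ and using (6), we may assume that $f=\mathbb 1\{L>t\}$ on $\{\pm1\}^W$. The case $\beta_W=0$ is trivial, so rescale to make $\sum_{i\in W}\beta_i=k$.

We adapt Chow's argument [7], comparing $f$ with a symmetric threshold function. The sum $H:=\sum_{i\in W}z_i$ is the average of $L$ over all permutations of the coordinates. By Jensen's inequality and Proposition 1(b),
$$\mathbb E(H-t)_+\le\mathbb E(L-t)_+=\mathbb E[f(L-t)]\le ka_+-t\,\mathbb Ef .$$
So every $\{0,1\}$-valued $g$ with $\mathbb Eg=\mathbb Ef$ satisfies
$$\begin{aligned}\Phi(g)&:=\mathbb E\big[|g-\mathbb 1\{H>t\}|\cdot|H-t|\big]\\&=\mathbb E(H-t)_+-\mathbb E[g(H-t)]\le\sum_{i\in W}\big(a_+-\mathbb E[gz_i]\big).\end{aligned}$$
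Apply this to $f$ and to $g:=f\circ v^{-1}$, for which $\|f-g\|_1=\|f(z)-f(v)\|_1$. We obtain
$$\Psi:=\Phi(f)+\Phi(g)\le k(a_+-a_-)+\sum_{i\in W}\big(a_+-\mathbb E[fv_i]\big).$$

The set $S:=\{|H-t|<1\}$ is either empty or a single level set of $H$. Outside it, $\mathbb E[|f-g|\mathbb 1_{S^c}]\le\Psi$.

Let $\omega\in\{0,1\}$ be the more common value of $f$ on $S$. For a uniformly random permutation $\pi$, the points $z$ and $\pi z$ are independent given $H$. Also, $\pi$ is a product of at most $k$ transpositions. By Proposition 1(b),
$$\mathbb E[|f-\omega|\mathbb 1_S]\le\mathbb E_\pi\|f-f\circ\pi\|_1\le k(a_+-a_-).$$
Since $\mathbb Ef=\mathbb Eg$, we have $|\mathbb E[(g-f)\mathbb 1_S]|\le\Psi$. The function $g-\omega$ has constant sign, so
$$\mathbb E[|g-\omega|\mathbb 1_S]\le k(a_+-a_-)+\Psi .$$
Adding the three bounds gives $\|f-g\|_1\le2\Psi+2k(a_+-a_-)$, which implies (8). ∎
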